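\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Hb}{\bar H}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}

\title{Full Identifiability of Product of Experts Models without Genericity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a product of experts model, each binary observable is an AND of contributions from $\ell$ independent latent variables. Gordon, Kant, Ma, Schulman and Staicu showed that $O(\ell)$ conditionally iid observables determine a generic model with binary latents up to finitely many possibilities. They asked about full identifiability, non-iid observables and non-binary latents.

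We address these three questions together, with no genericity assumption. In this setting the known bounds were exponential in $\ell$. We show: (a) For latents with any fixed number of states, a model is fully identifiable as soon as polynomially many observables see each latent, and polynomially many tell each two latents apart, in an explicit sense. This applies to noisy-OR networks and restricted Boltzmann machines. (b) For binary latents, with no hypothesis at all, the marginals of order $\ell^{O(1)}$ determine the joint distribution. The proofs rely on the product formula in number fields and on the sunflower lemma.
\end{abstract}

\section{Introduction}

\paragraph{Product of experts models.}
A product of experts (PoE) builds a complicated distribution by multiplying simple ones~\cite{Hin02}. In the directed version there are $\ell\ge2$ independent latents $U_1,\dots,U_\ell$, with states $0,\dots,k-1$ and priors $\pi_j$. The binary observables $X_1,\dots,X_n$ are independent given the latents, and $\Pr(X_i=1\mid U=u)=\prod_j\alpha_{i,j,u_j}$ for some $\alpha_{iju}\ge0$. Their joint distribution is equivalent to the list of moments
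\begin{equation}\label{moments}
\mu_S=\Pr(X_i=1\text{ for all }i\in S)=\prod_{j=1}^{\ell}\Big(\sum_{u}\pi_j(u)\prod_{i\in S}\alpha_{iju}\Big),\qquad S\subseteq[n].
\end{equation}
For $k=2$, negating the observables gives a noisy-OR network.

The moments are unchanged if we permute the latents, permute the states of a latent, or multiply $\alpha_{iju}$ by constants $\theta_{ij}$ with $\prod_j\theta_{ij}=1$. A model is \emph{fully identifiable} if every model with the same $\ell,k$ and the same moments arises from it by these symmetries.

\paragraph{Identifiability without general position.}
Gordon, Kant, Ma, Schulman and Staicu~\cite{GKMSS} treated binary latents and conditionally iid observables. They proved that with $4\ell+1$ observables, almost every model shares its statistics with only finitely many others, up to symmetry. Such a theorem does not say whether a given model is identifiable. We give a criterion that inspects only one or two latents at a time.

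Call a model \emph{positive} if all $\pi_j(u)$ and $\alpha_{iju}$ are positive. In a positive model:
\begin{itemize}
\item $U_j$ is \emph{$\Lambda$-visible} if for every nonzero $m\in\mathbb Z^k$ with $\sum_u m_u=0$, more than $\Lambda$ observables $i$ have $\prod_u\alpha_{iju}^{m_u}\ne1$. For $k=2$ this says only that $U_j$ has more than $\Lambda$ children.
\item $U_j$ and $U_{j'}$ are \emph{$\Lambda$-separated} if for every permutation $\sigma$ of the states, there are more than $\Lambda$ observables $i$ for which $(\alpha_{iju})_u$ and $(\alpha_{ij'\sigma(u)})_u$ are not proportional.
\end{itemize}
With $C$ denoting constants that depend only on $k$, the results are:

\medskip\noindent
\emph{Theorem~\ref{thm:main}: Every positive model whose latents are $\ell^C$-visible and pairwise $\ell^C$-separated is fully identifiable.}

\medskip\noindent
\emph{Theorem~\ref{thm:local}: Any two models with $\ell$ binary latents that have the same marginal on every set of at most $\ell^C$ observables have the same joint distribution.}

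\medskip
Within the class of iid models, separation is not needed (Corollary~\ref{cor:iid}). In general neither hypothesis of Theorem~\ref{thm:main} can be dropped. Four binary latents can be paired in different ways into two latents with four states; here visibility fails, with $m=(1,-1,-1,1)$. Next, take two binary latents with the same $\alpha$'s and prior log-odds $b\ne b'$, and a rarely occurring observable that depends on neither. Giving it likelihood ratios $e^{b'-b}$ and $e^{b-b'}$ on the two latents merely exchanges two factors of~\eqref{moments}, up to constants that cancel.

The exponent $C$ is large and grows quickly with $k$. The results concern exact statistics; they give neither an efficient algorithm nor a stability bound.

\paragraph{Restricted Boltzmann machines.}
An RBM with $\ell$ hidden units gives the indicator vector of $S$ a probability proportional to $e^{\sum_{i\in S}c_i}\prod_j(1+e^{b_j+\sum_{i\in S}W_{ij}})$. Up to a constant and a factor $\theta^{|S|}$ with $\theta$ small, this has the form~\eqref{moments}. So by Theorem~\ref{thm:main}, \emph{an RBM is determined by its visible distribution, up to permuting and flipping hidden units, whenever every column $W_j$, and every $W_j\pm W_{j'}$ with $j\neq j'$, has more than $\ell^C$ nonzero entries.}

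\paragraph{Related work.}
Lumping the latents into one variable with $k^\ell$ states makes the theory of mixtures available, at the price of about $2k^\ell$ observables, or marginals of that order~\cite{Bli64,TMM18,CM19,GS22}. To our knowledge these were the best bounds that assume neither general position nor a special graph.

Generic models need far fewer observables. See~\cite{CMS10,MM17,AMO25} for dimensions, and~\cite{AMR09,OV23} for uniqueness by way of Kruskal's theorem. The latter arguments use the rank of matrices with $k^\ell$ columns. If the observables are iid, or of boundedly many types, that again requires exponentially many of them. Other work exploits the pattern of absent edges~\cite{JHS13,LX26}, whereas our graph may be complete.

Section~\ref{sec:iid} is arithmetic, in the spirit of Zsigmondy's theorem on primitive divisors. It shows that the values of one expert have divisors that the experts of a different model cannot supply. Common divisors of exponential sums were bounded in~\cite{BCZ03,Lev19}, asymptotically and for fixed parameters. We need a bound uniform in the parameters, and get one on average using interpolation determinants~\cite{BP89,Lau94}. A related use of codimension two appears in~\cite{Mat25}. Section~\ref{sec:gen} reduces general observables to iid ones. It combines the sunflower argument of Erd\H os and S\'ark\"ozy~\cite{ES92} with a dichotomy between few and many subset sums, similar to one that Grebennikov and Kwan~\cite{GK25} use in fixed dimension.

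\section{Identifying models with iid observables}\label{sec:iid}

\subsection{Preliminaries}

\paragraph{The model.}
By a \emph{sum} we mean a function $f(t)=\sum_u c_u\gamma_u^t$ with positive coefficients $c_u$ and distinct positive bases $\gamma_u$. A sum with one term is a \emph{progression}. Two sums are \emph{equivalent} if their ratio is a progression. A sum is \emph{$N$-nonresonant} if $\prod_u\gamma_u^{m_u}\neq1$ for every nonzero integer vector $m$ with $\sum_u m_u=0$ and all $|m_u|\le N$. Every sum with two terms is nonresonant.

If $\alpha_{iju}=\alpha_{ju}$ does not depend on $i$, then $\mu_S$ is a product of $\ell$ sums evaluated at $t=|S|$. The goal of this section is:

\begin{theorem}\label{thm:sums}
For each $k\ge2$ there is an integer $C$ such that the following holds with $N=\ell^C$. Let $\ell'\le\ell$. Let $f_1,\dots,f_{\ell'}$ be $N$-nonresonant sums with exactly $k$ terms, and let $g_1,\dots,g_{\ell'}$ be sums with at most $k$ terms. Suppose that for some $\kappa,\xi>0$,
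\begin{equation}\label{id}
\prod_j f_j(t)=\kappa\,\xi^t\prod_j g_j(t)\qquad(t=0,1,\dots,N).
\end{equation}
Then, after reordering, $f_j$ is equivalent to $g_j$ for every $j$.
\end{theorem}

\begin{corollary}\label{cor:iid}
Take a positive iid model with $n>\ell^C$ observables in which, for each $j$, the ratios $\alpha_{ju}/\alpha_{j0}$ $(u\geq1)$ are multiplicatively independent. Every iid model with the same $\ell,k$ and the same statistics arises from it by the symmetries.
\end{corollary}

\begin{proof}
For $t\ge1$ the factors of the second model are sums, once zero terms are dropped and equal bases merged. Apply Theorem~\ref{thm:sums} to $t=1,\dots,N+1$. Each of these sums has $k$ terms, so nothing was dropped or merged. Matched factors both equal $1$ at $t=0$, so their ratio is $\theta_j^t$, and $\prod_j\theta_j=1$.
\end{proof}

\paragraph{Heights.}
We recall standard facts~\cite{BG06}. Fix a number field $\mathbb K$ containing the finitely many algebraic numbers used below. We write $\int$ for the weighted sum over its places $v$. The archimedean places are the embeddings into $\mathbb C$, each of weight $1/[\mathbb K:\mathbb Q]$. A place above a prime $p$ has weight $[\mathbb K_v:\mathbb Q_p]/[\mathbb K:\mathbb Q]$, and $|p|_v=1/p$. Let $\iota_v$ be $1$ at archimedean places and $0$ at the others, and let $\E$ be the average over the embeddings.

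For $z\neq0$ the \emph{product formula} says $\int\log|z|_v=0$. The height $h(z)=\int\log^+|z|_v$ satisfies $h(z^r)=|r|h(z)$ for rational $r$, as well as $h(zw)\le h(z)+h(w)$ and $h(z+w)\le h(z)+h(w)+\log2$.

\begin{lemma}\label{lem:equi}
If $z\ne0$ is algebraic and not a root of unity, then $|\E(z/|z|)|=O(h(z)^{1/9})$.
\end{lemma}

\begin{proof}
Let $z$ have degree $d$, and assume as we may that $h(z)\le1$. By Mignotte~\cite{Mig89}, the proportion of conjugates in any sector of angle $\theta$ is $\theta/2\pi+O((h(z)+\log(2d)/d)^{1/3})$. By Dobrowolski~\cite{Dob79}, $h(z)\ge c/d^2$ for an absolute $c>0$. Hence $\log(2d)/d=O(h(z)^{1/3})$, and we integrate $e^{i\theta}$ by parts.
\end{proof}

We also use a consequence of Descartes' rule: a square matrix $(\gamma_u^{t})_{t,u}$, with distinct positive $\gamma_u$ and distinct real $t$, is nonsingular.

\subsection{Arithmetic zeros: the method}

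Suppose Theorem~\ref{thm:sums} fails. After cancelling equivalent pairs, we have $\ell'\ge1$ and no $f_i$ is equivalent to any $g_j$. These conditions and the hypotheses are semialgebraic over $\mathbb Q$. By the Tarski--Seidenberg principle we may therefore take all the parameters to be positive algebraic numbers.

Divide each sum by one of its terms, so that it has a term equal to $1$. Let $H$ be the largest height of any term $c\gamma^t$ of any sum, over $0\le t\le N$, and put $\Hb=H+1$. Every base then has height at most $2H/N$. By translating $t$, and reflecting it if necessary, we may assume that $H$ is attained at $t=0$ and that~\eqref{id} holds for $0\le t\le N/2$. From~\eqref{id}, $h(\kappa)=O(\ell\Hb)$ and $h(\xi)=O(\ell\Hb/N)$. Implied constants depend only on $k$.

We use integer parameters
\[
\ell\ \lll\ 1/\ep\ \lll\ T\ \lll\ P\ \lll\ N,\qquad D=T^3,\quad L=T^5,\quad R=\tbinom{D+k-1}{k-1}.
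\]
Here $A\lll B$ means that $B$ is about $A^{C'}$, with $C'$ sufficiently large in terms of $k$. We take $P$ divisible by $R$. Summing over all bases and coefficients in~\eqref{id}, including $\xi$ and $\kappa$, put
\[
\eta_v=\sum_\gamma\big|\log|\gamma|_v\big|,\qquad b_v=\ell\iota_v+P\eta_v+\sum_c\big|\log|c|_v\big|.
\]
Then $\int\eta_v=O(\ell\Hb/N)$ and $\int b_v=O(\ell\Hb)$.

The extent to which $f(t)$ vanishes at $v$ is measured by
\[
\lambda_f(v,t)=\log\max_u|c_u\gamma_u^t|_v-\log|f(t)|_v\ \ge\ -\iota_v\log k,
\qquad \nu_f=(\lambda_f-L\iota_v)^+ .
\]
By the product formula, $h_f(t):=\int\lambda_f(v,t)=\int\log\max_u|c_u\gamma_u^t|_v$. This is at least the height of each term, and at most $kH$. Taking absolute values in~\eqref{id} shows that for $0\le t<P$,
\begin{equation}\label{balance}
\sum_j\lambda_{f_j}-\sum_j\lambda_{g_j}\quad\text{is $O(b_v)$, and changes by at most $\eta_v$ when $t$ increases by $1$.}
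\end{equation}

Write $\av\beta=\frac1P\sum_{0\le t<P}\int\beta(v,t)$. We will compute the total mass $\av{\nu_f}$ of the zeros of $f$. We will then show that little of this mass is covered by a function independent of $t$, or by the zeros of an unrelated sum. This will conflict with~\eqref{balance}.

\subsection{The mass of the zeros}

Let $m_v(f)=\log\max_u|c_u|_v$ at nonarchimedean $v$. At an embedding, let $m_v(f)$ be the mean of $\log|\sum_uc_uy_u|$ over the torus $|y_u|=1$. Put $\hat h(f)=\int m_v(f)$, the usual normalized height of a hyperplane. Jensen's formula gives $\hat h(f)\ge h_f(0)$, with equality when $k=2$.

At an embedding, $m_v$ is a convex symmetric function of the numbers $\log|c_u|$. Hence $m_v\ge\frac1k\sum_u\log|c_u|+\mathsf m_k$, where $\mathsf m_k$ is the torus mean of $\log|y_1+\dots+y_k|$. By Jensen's formula this is also the mean of $\log^+|y_1+\dots+y_{k-1}|$. So for sums with $k$ terms the product formula gives
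\begin{equation}\label{gap}
\hat h(f)\ge \mathsf m_k>0\qquad(k\ge3).
\end{equation}

\begin{lemma}\label{lem:mass}
Let $f$ be an $N$-nonresonant sum with $k$ terms and algebraic parameters, with one term equal to $1$ and all bases of height at most $2H/N$. Then $\av{\nu_f}=\hat h(f)+O(\ep\Hb)$. The same holds if $L$ is replaced by $2L$ in the definition of $\nu_f$.
\end{lemma}

\begin{proof}
We have $\av{\lambda_f}=h_f(0)+O(PH/N)$ and $\lambda_f-\nu_f=\iota_v\min(\lambda_f,L)$. At an embedding put $\phi(y)=\sum_uc_uy_u/\max_u|c_u|$, and let $m(\phi)\in[0,\log k]$ be the torus mean of $\log|\phi|$. We must show that
\[
\av{\iota_v\min(\lambda_f,L)}=-\E\, m(\phi)+O(\ep\Hb).
\]
Both main terms are $O(L)$, so we may assume $H\le L/\ep$. The bases then have height at most $N^{-1/2}$.

Put $\omega_u=\gamma_u/|\gamma_u|$. Outside a set of embeddings of weight $O(N^{-1/4})$, every $|\log|\gamma_u||$ is at most $N^{-1/4}$, and so $e^{-\lambda_f(v,t)}=|\phi(\omega^t)|+O(PN^{-1/4})$.

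On $[0,k]$ the function $\min(-\log x,L)$ lies between two functions $\chi^\pm$ that are bounded by $L$, are $O(L^3)$-Lipschitz, and agree with it for $x\ge L^{-2}$. The set $\{|\phi|\le x\}$ has measure $O(x)$ in the torus, so $\chi^\pm(|\phi|)$ has mean $-m(\phi)+O(1/L)$. Fix the coordinate of the constant term to be $1$; by homogeneity this does not change the mean. By Fej\'er approximation, $\chi^\pm(|\phi|)$ is within $O(1/L)$ of a trigonometric polynomial with the same mean, degree $L^5$ in each variable, and coefficients $O(L)$.

Let $m$ be one of its $L^{O(1)}$ nonzero frequencies. The number $\gamma^m$ is positive and different from $1$, so it is not a root of unity. Expanding the square and applying Lemma~\ref{lem:equi} to the numbers $\gamma^{m(t-t')}$ gives
\[
\E\Big|\frac1P\sum_{t<P}\omega^{mt}\Big|^2\le\frac1P+O\big((PL^5N^{-1/2})^{1/9}\big)\le\frac2P .
\]
Thus the nonzero frequencies contribute $L^{O(1)}P^{-1/2}\le\ep$.
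\end{proof}

\subsection{The zeros at one place are sparse}

Divide $[0,P)$ into windows $[s,s+R)$. We write $\operatorname{avg}_s$ for the average over their starting points.

\begin{lemma}\label{lem:sparse}
Let $f$ be an $N$-nonresonant sum with $k$ terms occurring in~\eqref{id}. Let $\beta(v,t)\ge0$ and $1\le T'\le T$. There is a set $\cT\subseteq[0,R)$ of at most $T'$ integers such that
\[
\av{\min(\nu_f,\beta)}\le\frac{\Hb}{T}+\frac2{T'}\operatorname{avg}_s\int\max_{t\in\cT}\beta(v,s+t).
\]
In particular, if $\beta$ does not depend on $t$, then $\av{\min(\nu_f,\beta)}\le(\Hb+2\int\beta)/T$.
\end{lemma}

\begin{proof}
Fix a window. For each $v$, let $E_v$ consist of the $\lfloor R/2T\rfloor$ times in it with the largest values of $\nu_f(v,t)$. Let $\Sigma_v$ be the sum of $\nu_f(v,t)$ over the other times. We claim that
\begin{equation}\label{tail}
\frac1R\int\Sigma_v\le\frac{\Hb}T .
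\end{equation}

Evaluate the $R$ monomials of degree $D$ in $k$ variables $y_u$ at the $R$ points $(\gamma_u^t)_u$ of the window. By nonresonance the determinant $\Delta$ of this matrix is nonzero, and clearly $\log|\Delta|_v\le\iota_vR\log R+RDP\eta_v$. We improve this to
\begin{equation}\label{det}
\log|\Delta|_v\le\iota_vR\log R+RDP\eta_v-J\Sigma_v,\qquad J=\lfloor D/4kT\rfloor .
\end{equation}

We may assume $\Sigma_v>0$. Choose $u_0$ maximizing $|c_u|_v$, and replace the variable $y_{u_0}$ by $\phi=\sum_uc_uy_u/c_{u_0}$. This is a unitriangular change of basis, so $\Delta$ is unchanged. The entry in row $t$ and in a column containing $\phi$ to the power $i$ now has absolute value at most $\exp(DP\eta_v-i\lambda_f(v,t))$.

Each $i$ belongs to at most $kR/D$ columns. A term in the expansion of $\Delta$ assigns a power $i_t$ to each row, so at most $R/4T$ rows have $i_t<J$. Hence $\sum_ti_t\nu_f(v,t)\ge J\Sigma_v$. This proves~\eqref{det} at nonarchimedean places, where $\nu_f=\lambda_f$. At an embedding, every $t\in E_v$ has $\lambda_f=\nu_f+L$, and at least $R/5T$ of these have $i_t\ge1$. Therefore
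\[
\sum_ti_t\lambda_f(v,t)\ge J\Sigma_v+LR/5T-RD\log k\ge J\Sigma_v .
\]
So~\eqref{det} holds at every place, and the product formula gives~\eqref{tail}.

Now form $\cT$ from $T'$ independent uniform samples. For $t\in E_v$, the probability that exactly one shifted sample lands in $E_v$, and that it equals $t$, is at least $T'/2R$. So $\frac1R\sum_{t\in E_v}\beta(v,t)$ is at most $2/T'$ times the expectation of $\max_{t\in\cT}\beta(v,s+t)$. Bound $\min(\nu_f,\beta)$ by $\beta$ on $E_v$ and by $\nu_f$ elsewhere. Sum over places and windows, and choose a $\cT$ that does at least as well as the expectation.
\end{proof}

\subsection{Common zeros}

We first express two sums $f,g$ from~\eqref{id} in common variables. Start with the list $\delta=(\delta_1,\dots,\delta_r)$ of their bases other than $1$, and with $M=1/\ep$. Suppose there is a nontrivial relation $\prod_a\delta_a^{n_a}=1$ with all $|n_a|\le M^9$, say with $n_r>0$. Then delete $\delta_r$, replace the other $\delta_a$ by their positive $n_r$-th roots, and replace $M$ by $2M^{10}$. This stops within $2k$ steps, with $1/\ep\le M\le\ep^{-O(1)}$. We obtain
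\[
f(t)=F(\delta^t),\qquad g(t)=G(\delta^t),
\]
where $F,G$ are Laurent polynomials with the same coefficients as $f,g$ and exponents bounded by $M$, and $\delta$ satisfies no relation with entries bounded by $M^9$. Fix one such \emph{lift} $(F,G)$ for each pair.

\begin{lemma}\label{lem:pair}
Let $f$ be as in Lemma~\ref{lem:sparse}. If $F$ and $G$ are coprime Laurent polynomials, then $\av{\min(\nu_f,\lambda_g^+)}=O(\ep\Hb)$.
\end{lemma}

\begin{proof}
Put $\beta=\min(\lambda_f,\lambda_g)^+$, $d=M^9$ and $T'=M^{14}\le T$. Let $\mathcal P$ be the space of polynomials of degree at most $d$ in $y_1,\dots,y_r$, and let $q=\dim\mathcal P\ge d^r/r!$. Take $\cT$ from Lemma~\ref{lem:sparse}. We will show that
\begin{equation}\label{most}
\int\max_{t\in\cT}\beta(v,s+t)=O(M^{12}\Hb)\quad\text{with fewer than $q$ exceptional windows.}
\end{equation}
On an exceptional window the integral is still $O(T'\Hb)$, and $qR/P\le\ep$. So~\eqref{most} and Lemma~\ref{lem:sparse} give the result.

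\emph{Division by $F$ and $G$.} Multiply $F,G$ by monomials to make them coprime polynomials of degree $O(M)$. After a substitution $y_a\mapsto y_a+n_ay_1$ $(a\ge2)$ with integers $n_a=O(M)$, the monomial $y_1^{\deg F}$ occurs in $F$. The resultant $\Gamma=A_1F+A_2G$ with respect to $y_1$ is a nonzero polynomial in $y_2,\dots,y_r$ of degree $O(M^2)$. If it is not constant, a similar substitution among these variables makes $y_2^{\deg\Gamma}$ occur in it.

By Sylvester's determinant, the coefficients of $F,G,\Gamma,A_1,A_2$ have absolute value at most $\exp(O(M^2\log M)b_v)$. Since $h(1/c)=h(c)$, there is a function $b'_v\ge Mb_v$ with $\int b'_v\le M^3\Hb$ such that $e^{b'_v}$ bounds these coefficients, and also the reciprocals of the leading coefficients of $F$ and $\Gamma$.

Given $A\in\mathcal P$, pass to the new variables, divide by $F$ in $y_1$, and then divide by $\Gamma$ in $y_2$:
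\[
A=B_1F+B_2\Gamma+\operatorname{rem}(A).
\]
This is linear in $A$, does not raise degrees, and takes $O(d)$ steps, each multiplying coefficient sizes by at most $e^{O(b'_v)}$. The remainder has $O(M^3d^{r-2})$ coefficients, and is zero if $\Gamma$ is constant.

\emph{The determinant.} Regard linear functionals on $\mathcal P$ as rows, in the basis of monomials in the original variables. For $t\in\cT$ put $A^{(t)}(y)=A(\delta^{-t}y)$. The coefficients of the remainders $\operatorname{rem}(A^{(t)})$ give $O(T'M^3d^{r-2})\le q/2$ rows. Call their span $\mathcal W$. For each window let $e_s$ be the row $A\mapsto A(\delta^s)$. All these rows have entries of size at most $e^{O(db'_v)}$.

For $t\in\cT$ we have $A(\delta^s)=A^{(t)}(\delta^{s+t})$. Apply the division formula to $A^{(t)}$ and evaluate at $\delta^{s+t}$. The remainder contributes a functional in $\mathcal W$, and the other terms are multiples of $f(s+t)$ or $g(s+t)$. So $e_s$ is congruent modulo $\mathcal W$ to a row with entries of size at most
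\[
\exp\big(O(db'_v)-\beta(v,s+t)\big).
\]

The $q$ monomials take distinct positive values at $\delta$, so any $q$ of the rows $e_s$ are independent. Given $q$ windows, choose a basis of $\mathcal W$ from its defining rows, and complete it to a nonsingular square matrix using at least $q/2$ of their rows $e_s$. Changing these rows by elements of $\mathcal W$ does not change the determinant, and we may choose the best $t$ separately for each $v$ and $s$. The product formula gives
\[
\sum_{s\text{ used}}\int\max_{t\in\cT}\beta(v,s+t)\le q\log q+O\Big(qd\int b'_v\Big)=O(qM^{12}\Hb).
\]
Thus among any $q$ windows, one satisfies the bound in~\eqref{most}.
\end{proof}

\subsection{Latents with three or more states}

\begin{proof}[Proof of Theorem~\ref{thm:sums} for $k\ge3$]
A Laurent polynomial with $k\ge3$ terms and affinely independent exponents is irreducible. Indeed, after dividing by a term and enlarging the lattice of exponents, it becomes $1+c_1y_1^q+\dots+c_{k-1}y_{k-1}^q$, and Eisenstein's criterion applies.

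Let $(F,G)$ be the lift of $(f_i,g_j)$. The exponents of $F$ are affinely independent, since otherwise Cramer's rule would give a resonance of size $M^{O(1)}\le N$. Suppose $F$ divides $G$. Then the Newton polytope of $G$ has dimension at least $k-1$, so $G$ also has $k$ affinely independent exponents and is irreducible. This makes $f_i$ equivalent to $g_j$, which we have excluded. Hence all these lifts are coprime.

By~\eqref{balance}, $\nu_{f_i}\le\sum_j\lambda_{g_j}^++O(b_v)$, and therefore
\[
\nu_{f_i}\le\sum_j\min(\nu_{f_i},\lambda_{g_j}^+)+\min(\nu_{f_i},O(b_v)).
\]
Lemmas~\ref{lem:mass}, \ref{lem:sparse} and~\ref{lem:pair} give
\begin{equation}\label{small}
\hat h(f_i)=O(\ell\ep\Hb)\quad\text{for every }i.
\end{equation}

It remains to bound $H$, which might be attained by one of the $g_j$. Suppose $g_j$ has $k'$ terms, and take any $k'$ times in $[0,k\ell)$. Solve for its coefficients from its values at these times, and let $\Delta=\det(\gamma_u^t)\neq0$ be the determinant of that system. Cramer's rule shows that at one of the times,
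\[
\lambda_{g_j}\le\log^+|1/\Delta|_v+O(\iota_v+\ell\eta_v).
\]
Let $a_v$ be the sum of these bounds over all $j$ and all choices of times. Then $\int a_v\le\ell^{O(1)}(1+H/N)$. For each $v$, each $\lambda_{g_j}$ exceeds $a_v$ at fewer than $k$ times in $[0,k\ell)$, so at some time in this range none does. Comparing that time with $t=0$ in~\eqref{balance} gives
\[
\sum_j\lambda_{g_j}(v,0)\le\sum_j\lambda_{f_j}(v,0)+\ell a_v+O(\ell\iota_v+\ell\eta_v).
\]
Integrate, and recall that $H$ is attained at $t=0$. We get $H\le2\sum_jh_{f_j}(0)+\ell^{O(1)}$. With~\eqref{gap} this yields $\Hb\le\ell^{O(1)}\max_i\hat h(f_i)$, where the exponent does not depend on $\ep$. This contradicts~\eqref{small}.
\end{proof}

\subsection{Binary latents}

Two new things happen when $k=2$. Inequivalent sums such as $1+w$ and $1+w^3$ can share a factor, and~\eqref{gap} fails. We treat them in turn.

Normalize each two-term sum as $1+z$, where $z$ is a progression with base greater than $1$. This changes neither $H$ nor the functions $\lambda$. After collecting equal factors, \eqref{id} says that $\prod_j(1+z_j)^{e_j}$ agrees with a progression, where the $z_j$ are distinct, the $e_j$ are nonzero integers, and $0<\sum|e_j|\le2\ell$. Write $\lambda_j,\nu_j$ for the functions attached to $1+z_j$. By~\eqref{balance}, $\sum_je_j\lambda_j=O(b_v)$.

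\begin{lemma}\label{lem:tiny}
If $k=2$ then $H=O(\ell^5\ep)$.
\end{lemma}

\begin{proof}
Say $h(z_1(0))=H>0$. Let $\mathcal C$ be the set of $j$ such that $z_j$ is a power of $z_1$ whose exponent is a ratio of odd integers. For $j\in\mathcal C$ write $z_j=w^{a_j}$, with $w$ a progression and the $a_j$ distinct odd positive integers. The largest is $a_1$. Put $w_{ij}=w^{\gcd(a_i,a_j)}$.

Fix $i\in\mathcal C$. Call $j$ \emph{linked} if $j=i$ or the lift of $(1+z_i,1+z_j)$ is not coprime. Binomials with a common factor have parallel exponents. So in this case the lift is $(1+cY^p,1+c'Y^q)$, for a monomial $Y$ and coprime positive $p,q\le T$. Since $c,c'>0$, a common root forces $p,q$ to be odd and $c^q=c'^p$. Thus $j\in\mathcal C$, with $z_i=w_{ij}^p$ and $z_j=w_{ij}^q$.

Conversely, let $j\in\mathcal C$, with $z_i=w_{ij}^p$ and $z_j=w_{ij}^q$. If $p,q\le1/\ep$, the relation between the two bases also holds between their exponents in the lift, because $\delta$ has no relation of size $M^9$. Then $j$ is linked. So every unlinked $j\in\mathcal C$ has $h(w_{ij}(0))\le\ep H$.

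For linked $j$ put $\lambda_{ij}=\lambda_{1+w_{ij}}$. Let $b^*_v$ be a large constant times $b_v+\iota_v\log T+\sum_{j\text{ linked}}\log^+|1/pq|_v$, so that $\int b^*_v=O(\ell\Hb\log T)$. Then
\begin{equation}\label{onoff}
\lambda_{ij}=\min(\lambda_i,\lambda_j)+O(\iota_v\log T),\qquad
\lambda_{ij}>b^*_v\ \Longrightarrow\ \lambda_i,\lambda_j=\lambda_{ij}+O(b^*_v).
\end{equation}
To check this, put $x=-w_{ij}(t)$. At a nonarchimedean place all three functions vanish unless $|x|_v=1$. In that case $|1-x|_v=\max(|1-x^p|_v,|1-x^q|_v)$, and $|1-x^p|_v=|p|_v|1-x|_v$ whenever $|1-x|_v<|p|_v$. At an embedding, $|1-y^a|$ is within a constant factor of $|a|\,|1-y|$ whenever $|1-y|\le1/4|a|$. Apply this to $x^p$, to $x^q$, and to the factors of $x=(x^p)^a(x^q)^{a'}$, where $|a|,|a'|\le T$.

Put $\nu_{ij}=(\lambda_{ij}-2L\iota_v)^+\le\nu_i$ and $E=b^*_v+\sum_{j\text{ unlinked}}\min(\nu_i,\lambda_j^+)$. We claim that at every $(v,t)$,
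\begin{equation}\label{pointwise}
\sum_{j\text{ linked}}e_j\nu_{ij}=O\big(\ell^2\min(\nu_i,E)\big).
\end{equation}
The left side has absolute value at most $2\ell\nu_i$, so we may assume $\nu_i>C_1\ell E$ for a large constant $C_1$. Then $|\lambda_j|\le E$ for unlinked $j$. Let $\mathcal A$ be the set of linked $j$ with $\lambda_{ij}>b^*_v$. By~\eqref{onoff}, both $\lambda_j$ and $\lambda_{ij}$ equal $\lambda_i+O(b^*_v)$ for $j\in\mathcal A$, and both are $O(b_v^*)$ for the other linked $j$. Hence $\lambda_i\sum_{j\in\mathcal A}e_j=O(\ell E)$, which forces the integer $\sum_{j\in\mathcal A}e_j$ to vanish. The left side of~\eqref{pointwise} is then $O(\ell b^*_v)$, proving the claim.

Average~\eqref{pointwise} using Lemmas~\ref{lem:mass}, \ref{lem:sparse} and~\ref{lem:pair}, and add the unlinked members of $\mathcal C$. This gives $\sum_{j\in\mathcal C}e_jh(w_{ij}(0))=O(\ell^3\ep\Hb)$. Multiply by $e_i$ and sum over $i\in\mathcal C$:
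\[
\frac H{a_1}\sum_{i,j\in\mathcal C}e_ie_j\gcd(a_i,a_j)=O(\ell^4\ep\Hb).
\]
The double sum equals $\sum_\zeta\big(\sum_{j:\,\zeta^{a_j}=1}e_j\big)^2$, taken over all roots of unity $\zeta$. For each $j\ne1$ in $\mathcal C$ choose a prime dividing $a_1/\gcd(a_1,a_j)$. If none of these primes divides $r$, then $\zeta=e^{2\pi ir/a_1}$ contributes $e_1^2\geq1$. There are fewer than $2\ell$ primes, so at least $a_1\prod_{p=2}^{2\ell}(1-1/p)=a_1/2\ell$ residues $r$ qualify. Thus $H=O(\ell^5\ep(H+1))$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sums} for $k=2$]
Multiply the identities at $t$ and $t+2$, and divide by the square of the one at $t+1$. After collecting equal factors and renaming, we have
\[
\prod_j(1+z_j(t))^{e_j}=1\qquad(0\le t<P).
\]
The $z_j$ are again distinct, with bases greater than $1$ and values of height at most $H$, and $\sum|e_j|\le8\ell$. The product is not empty, because among the factors with a given base, the one with the largest coefficient does not cancel.

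Let $z_1$ have the least base. Then $z_j^a=z_1$ holds identically, for an integer $a$, only if $j=a=1$. Put $Q=\lfloor\ep^{-1/100}\rfloor$, so that $H\le Q^{-50}$ by Lemma~\ref{lem:tiny}. Distinct progressions agree at most once. We can therefore fix a time $t=O(\ell Q)$ at which every $z_j\neq1$, and $z_j^a\ne z_1$ whenever $|a|\le Q$ and $(j,a)\ne(1,1)$.

At an embedding, let $\theta_j=\arg z_j$ and $\tilde z_j=\min(|z_j|,|z_j|^{-1})e^{i\theta_j}$, so that $\lambda_j=-\log|1+\tilde z_j|$. With $\rho=1-Q^{-1/2}$, put
\[
\psi_j=-\log|1+\rho\tilde z_j|,\qquad\tau_j=\sum_{a=1}^Q\frac{(-\rho)^a}{a}\cos a\theta_j .
\]
The power series of the logarithm gives $|\psi_j-\tau_j|\le Q\,|\log|z_j||+Q^{-1/2}$. Lemma~\ref{lem:equi} gives $\E\tau_j=O(Q(QH)^{1/9})=O(1/Q)$. Also $\E\lambda_j\le H$, because $\lambda_j\geq0$ at the other places.

The function $\lambda_j-\psi_j-\log\rho$ is nonnegative, since $|\rho^{-1}+\tilde z_j|\ge|1+\tilde z_j|$. By the estimates just made, its mean is $O(Q^{-1/2})$. Hence $\E|\lambda_j-\tau_j|=O(Q^{-1/2})$. Since $\sum e_j\lambda_j=\sum e_j\log^+|z_j|$ has mean absolute value at most $8\ell H$, we obtain
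\[
\E\Big[\cos\theta_1\sum_je_j\tau_j\Big]=O(\ell Q^{-1/2}).
\]
On the other hand, apply Lemma~\ref{lem:equi} to the numbers $z_j^{\pm a}/z_1$. It shows that the left side equals $-e_1\rho/2+O(\ell/Q)$. This is a contradiction.
\end{proof}

\section{Identifying models with general observables}\label{sec:gen}

\subsection{Preliminaries}

From Section~\ref{sec:iid} we use only Theorem~\ref{thm:sums}, and we write $N_0$ for its value of $N$. The other letters are free again.

Given two positive models, use coordinates $p_{ju},p'_{ju}$ on $\mathbb R^M$, where $M=2k\ell$, and let
\begin{equation}\label{V}
V=\Big\{\prod_j\sum_ue^{p_{ju}}=\prod_j\sum_ue^{p'_{ju}}\Big\}.
\end{equation}
Let $a_0$ list the logarithms of the priors of both models, and let $a_i$ list the logarithms of their coefficients for $X_i$. The models have the same moment $\mu_S$ exactly when $a_0+a_S\in V$, where $a_S=\sum_{i\in S}a_i$. We call these points the \emph{vertices} of a \emph{cube}. A \emph{face} is obtained by fixing, for some indices $i$, whether $i\in S$.

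\paragraph{Zero parameters.}
Call a state \emph{dead} if its prior or one of its coefficients is zero. For each state with a zero coefficient, choose an observable where this occurs. On the face where $S$ contains these at most $2k\ell$ observables, the dead states contribute nothing. The description above then applies to that face, with the dead coordinates deleted.

\subsection{From cubes to boxes}

We use two classical facts. By the sunflower lemma~\cite{ER60}, among more than $s!(N-1)^s$ sets of size $s$ there are $N$ whose pairwise intersections are all equal. Removing this intersection leaves $N$ disjoint nonempty \emph{petals}. By B\'ezout's inequality~\cite{Hei83}, the common zero set in $\mathbb C^M$ of any family of polynomials of degree at most $d$ has at most $d^M$ irreducible components.

\begin{prop}\label{prop:box}
Let $d,N\ge2$, and put $s=\lceil M\log_2d\rceil$, $b=2s^2N$ and $K=(2M+1)(M+1)b$. Let $V=\{p\in\mathbb R^M:\Phi(e^{p})=0\}$, where $\Phi$ is a polynomial of degree at most $d$. Suppose all vertices of a cube lie in $V$. Then there are a set $I$ of at most $K$ indices, a vertex $p$, and vectors $w_1,\dots,w_r$ such that
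\begin{enumerate}
\item $p+\sum_ct_cw_c\in V$ for all integers $0\le t_c\le N$;
\item $a_i\in\operatorname{span}(w_1,\dots,w_r)$ for all $i\notin I$.
\end{enumerate}
\end{prop}

\begin{proof}
We maintain a set $I$, a vertex $p=a_0+a_{S_0}$ with $S_0\subseteq I$, a subspace $\mathcal H$, and a box $B=\{\sum t_cw_c:t_c=0,\dots,N\}$, such that
\begin{equation}\label{inv}
p+a_S+\mathcal H+B\subseteq V\qquad\text{for all $S$ disjoint from $I$.}
\end{equation}
Initially $I=\emptyset$ and $\mathcal H=B=\{0\}$. Let $W$ be the span of $\mathcal H$ and $B$.

Suppose that at least $(M+1)b$ indices $i\notin I$ have $a_i\notin W$. Choose that many, and a linear functional $\psi$ that vanishes on $W$ but on none of the chosen $a_i$. Replacing $p$ by $p+a_i$ and $a_i$ by $-a_i$ only relabels the vertices, so we may assume each $\psi(a_i)>0$. Split the chosen indices into blocks $I_0,\dots,I_M$ of size $b$. They are all added to $I$ at the end of this round.

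\emph{Case 1: the subset sums of some block lie in at most $d^M$ cosets of $\mathcal H$.} Among its subsets of size $s$, at least $\binom bs2^{-s}\ge(sN)^s$ have sums in a single coset. These contain a sunflower with $N$ petals. The sums of the petals are congruent modulo $\mathcal H$; let $w$ be one of them. Then $\psi(w)>0$, so $w\notin W$. For $0\le t\le N$, the vector $tw$ is congruent to the sum over $t$ petals. So we may append $w$ to the generators of $B$, preserving~\eqref{inv}.

\emph{Case 2: the subset sums of every block meet more than $d^M$ cosets.} Work in the group $(\mathbb C^*)^M$. Let $Y_c$ be the set of exponentials of the subset sums of $I_c$. Let $Z$ be the set of exponentials of the points in~\eqref{inv} with $S$ disjoint from all the blocks. Then $\Phi$ vanishes on $Y_0\cdots Y_MZ$.

We replace the $Y_c$, one at a time, by irreducible varieties $\Omega_c$, keeping this property. The set
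\[
\{y:\ \Phi\text{ vanishes on }\Omega_0\cdots\Omega_{c-1}\,y\,Y_{c+1}\cdots Y_MZ\}
\]
contains $Y_c$ and is defined by polynomials of degree at most $d$. So one of its components contains two points $y_c,y'_c\in Y_c$ with $\log(y_c/y_c')\notin\mathcal H$. Take that component as $\Omega_c$.

Let $\Pi_c$ be the Zariski closure of $\Omega_0\cdots\Omega_c$, with $\Pi_{-1}=\{1\}$. These varieties are irreducible, and their dimensions are nondecreasing and at most $M$. So $\dim\Pi_c=\dim\Pi_{c-1}$ for some $c$, and then $y_c\Pi_{c-1}=\Pi_c=y'_c\Pi_{c-1}$. Thus $e^w=y_c/y'_c$ stabilizes $\Pi_{c-1}$, and hence also $\Pi_M$.

Since $\Phi$ vanishes on $\Pi_MZ$, we get $\Phi(y_0\cdots y_Me^{tw}z)=0$ for all $z\in Z$ and all integers $t$. By Descartes' rule this holds for all real $t$. So we may move $p$ by $\log(y_0\cdots y_M)$ and replace $\mathcal H$ by $\mathcal H+\mathbb Rw$, preserving~\eqref{inv}.

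Each round increases $\dim\mathcal H+\dim W$, so there are at most $2M$ rounds. At the end, add to $I$ the fewer than $(M+1)b$ remaining indices with $a_i\notin W$, and append a basis of $\mathcal H$ to the generators of $B$.
\end{proof}

\subsection{Identifiability}

\begin{theorem}\label{thm:main}
For each $k\ge2$ there is a constant $C$ such that every positive model whose $\ell$ latents are $\ell^C$-visible and pairwise $\ell^C$-separated is fully identifiable.
\end{theorem}

\begin{proof}
Take a second model with the same moments, and suppose first that it is positive. A \emph{matching} is a permutation $\tau$ of the latents together with permutations $\sigma_j$ of their states. It defines the subspace
\[
\big\{p_{ju}-p_{j0}=p'_{\tau(j),\sigma_j(u)}-p'_{\tau(j),\sigma_j(0)}\ \text{ for all }j,u\big\}.
\]
Let $\mathcal L$ consist of the linear forms of two kinds: the forms $\sum_um_up_{ju}$ with $0\ne m\in\mathbb Z^k$, $\sum m_u=0$ and $|m_u|\le N_0$, and the forms $p_{ju}-p_{j0}-p'_{j'u'}+p'_{j'u''}$. Take $K$ from Proposition~\ref{prop:box} with $d=\ell$ and $N=N_0|\mathcal L|$. Then $K=\ell^{O(1)}$, and we choose $C$ with $\ell^C\ge2K$.

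\emph{Claim: in any face with at most $K$ fixed indices, we can fix at most $K$ more so that the resulting face lies in the subspace of a matching.}

Apply Proposition~\ref{prop:box} to the face, and let $W=\operatorname{span}(w_c)$. By visibility, no form of the first kind vanishes on $W$. Choose integers $0\le q_c\le|\mathcal L|$ so that every form in $\mathcal L$ not vanishing on $W$ is nonzero at $w=\sum q_cw_c$. This is possible because the product of those forms is a nonzero polynomial in the $q_c$ of degree at most $|\mathcal L|$.

The points $p+tw$ lie in $V$ for $t=0,\dots,N_0$. Along this line the factors of the first model are $N_0$-nonresonant sums with $k$ terms. By Theorem~\ref{thm:sums}, every factor of the second model also has $k$ terms, and $p$ and $w$ lie in the subspace of some matching. By the choice of $w$, so does $W$. Fixing the indices in $I$ as they are at $p$ proves the claim.

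If the second model had a dead state, this argument would apply on the face where the dead coordinates are deleted. No factor is empty there, since the moments are positive, but one has fewer than $k$ terms. That is a contradiction, so the second model is indeed positive.

Apply the claim to the whole cube. We get a set $I$ of at most $K$ indices and a matching whose subspace $\mathcal M$ contains $a_i$ for all $i\notin I$. Now fix the indices in $I$ in any way, and apply the claim to that face. The new matching and the old one both hold for all but $2K$ of the vectors $a_i$.

If the two matchings differed, composing one with the inverse of the other would give $j,j',\sigma$, with $j\neq j'$ or $\sigma\ne\mathrm{id}$, such that $(\alpha_{iju})_u$ is proportional to $(\alpha_{ij'\sigma(u)})_u$ for all but $2K$ observables. For $j\ne j'$ this contradicts separation. For $j=j'$ the constant of proportionality is $1$, which contradicts visibility. So the matchings coincide, and the face has a vertex in $\mathcal M$. Its directions $a_i$ also lie in $\mathcal M$, so the whole face does.

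The face was arbitrary, so $a_0,a_1,\dots,a_n\in\mathcal M$. After relabelling, the priors of the two models are therefore proportional, hence equal, and $\alpha'_{iju}=\theta_{ij}\alpha_{iju}$. Comparing the moments $\mu_{\{i\}}$ gives $\prod_j\theta_{ij}=1$.
\end{proof}

\subsection{Low-order marginals}

\begin{theorem}\label{thm:local}
There is an absolute constant $C$ such that if two models with $\ell$ binary latents have the same moments $\mu_S$ for all $|S|\le\ell^C$, then they have the same moments for all $S$.
\end{theorem}

\begin{proof}
Take a minimal $S$ at which the moments differ, and discard the observables outside it. We must show that $|S|\le\ell^{O(1)}$. Pass to the face on which the dead states are deleted, fixing at most $4\ell$ indices. If some latent has no state left, one model's moments all vanish on this face. The other model's moments are then all positive there, and by minimality the face is a single vertex. Otherwise we have a cube with exactly one vertex $p^*$ outside the set $V$ of~\eqref{V}.

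If $p+tw\in V$ for $t=0,\dots,N_0$, then the whole line lies in $V$. To see this, take as the $f_j$ the two-term sums on the side that has at least as many of them. Absorb one-term sums into $\kappa\xi^t$, and pad the other side with ones. By Theorem~\ref{thm:sums} the ratio of the two sides is a progression, and it equals $1$ at $t=0,1$. Applying this to one generator at a time, we see that if $V$ contains a box of side $N_0$ then it contains the affine span of the box.

Take $K$ from Proposition~\ref{prop:box} with $d=\ell$ and $N=N_0$. Start with $J=\emptyset$. Add at most $K+1$ indices to $J$ at a time, for as long as this can lower the dimension of $W=\operatorname{span}(a_i:i\notin J)$. At the end $|J|\le M(K+1)$, and omitting $K+1$ further indices does not change $W$.

Suppose some index $i_0$ of the cube lies outside $J$. The face that agrees with $p^*$ on $J$ and differs from it at $i_0$ lies in $V$. Proposition~\ref{prop:box} gives a vertex $p$ of this face and a box whose generators span a space containing $W$. Hence $p+W\subseteq V$. But $p^*$ differs from $p$ only at indices outside $J$, so $p^*\in p+W$, a contradiction. Therefore $|S|\le4\ell+M(K+1)=\ell^{O(1)}$.
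\end{proof}

\section*{Open questions}

Counting parameters shows that Corollary~\ref{cor:iid} needs at least $(2k-2)\ell+1$ observables. We know of no example in which a linear number fails, there or in Theorems~\ref{thm:main} and~\ref{thm:local}.

Does Theorem~\ref{thm:local} hold for $k\ge3$? Its proof reduces the question to iid observables. What is missing is a treatment of resonant experts, which can share factors in many ways.

Finally, the product formula says nothing about approximate equalities. A version of Theorem~\ref{thm:main} with an explicit stability bound, or with an efficient algorithm, appears to need a different argument.

\end{document}
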